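\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{externaltheorem}[theorem]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Blind Inverse Game Theory by Comparing Residuals:\\
A Short Proof of the Finite Sample Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
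Virk, Amaglobeli and Syed showed that the Normalized Least Squares (NLS) estimator recovers both the reward parameter $\theta$ and the temperature $\tau$ of an entropy-regularized zero-sum game at rate $N^{-1/2}$. Their proof follows the sampling error through a singular value, a pseudoinverse, a normalization and a reciprocal. We replace these four local estimates by one comparison of residuals, valid for perturbations of any size. It bounds both errors at once, and it also shows that the estimator is well defined. The only result imported into the proof is McDiarmid's inequality. The resulting theorem implies the original guarantee with its explicit constants and its sample size condition. For an $m\times n$ game at a fixed confidence level, it also lowers the error bounds by a factor of order $\sqrt{m+n}$ and the required sample size by a factor of order $m+n$.
\end{abstract}

\setcounter{tocdepth}{2}
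\tableofcontents
\clearpage

\section{Introduction}

Inverse Game Theory (IGT) asks what the observed play of a game reveals about its payoffs. For a zero-sum game played at its Quantal Response Equilibrium (QRE) \citep{MP}, the log-odds of the actions are linear in the payoffs, so a linear reward model can be fitted by least squares \citep{Liao25}. \citet{VAS} introduced the \emph{blind} version of this problem, Blind-IGT, in which the temperature $\tau$ is unknown as well as the reward parameter $\theta$. Their NLS estimator fits the ratio $\theta/\tau$ and then separates the two using the known norm of $\theta$. Their main result, Theorem~4.6 of that paper, bounds both errors by a multiple of $N^{-1/2}$ after $N$ observations. This paper gives a simpler proof of it.

\subsection{The Challenge: A Random Design and a Random Scale}

NLS inverts a random matrix and then divides by a random length. The original proof controls each of these operations in turn. After bounding the noise in the linear system, it keeps the empirical matrix away from singularity by Weyl's inequality. It then invokes a perturbation theorem for least squares, proves a lemma on the stability of $v\mapsto v/\|v\|$, and makes a separate estimate for $v\mapsto1/\|v\|$. Each of these steps requires the error entering it to be small.

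These steps can be avoided. Write the least squares solution as $r\theta/\tau^*$, where $\theta$ is a unit vector and $(\theta^*,\tau^*)$ is the truth. This solution fits the data at least as well as the truth does, and three uses of the triangle inequality turn that fact into
\begin{equation}\label{eq:idea}
\|r\theta-\theta^*\|\le(1+r)\,\eta ,
\end{equation}
where $\eta$ is the noise level. There is no need to bound the unknown length $r$ beforehand. The left side is at least $\frac12(1+r)\|\theta-\theta^*\|$, so \textbf{the factor $1+r$ cancels}. The left side is also at least $|r-1|$, and $r$ is exactly the ratio of the true temperature to the estimated one.

\subsection{Our Contributions}

\textbf{First}, we turn \eqref{eq:idea} into a deterministic error bound for NLS that has no smallness hypothesis (Lemma~\ref{lem:stability}). No matrix is inverted in its proof. The full rank of the empirical system, which was the starting point of the original analysis, follows afterwards from the same inequality.

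\textbf{Second}, we deduce the finite sample theorem (Theorem~\ref{thm:main}). The empirical matrix is itself a sample mean, so one standard bound applies to it and to both empirical strategies. The complete proof consists of Appendices~\ref{app:lemmas} and~\ref{app:main}.

\textbf{Finally}, we check that nothing is lost: for every confidence level, our sample size condition is weaker and our bounds are smaller than those derived in the original proof (Proposition~\ref{prop:compare}). For completeness we also prove the identifiability criterion. We do not revisit the results of \citet{VAS} on confidence sets or Markov games.

\section{Related Work}

\textbf{IGT with Known Temperature.} The linear system used here, its rank condition and the plug-in least squares estimator are due to \citet{Liao25}. For mean-field games with known regularization, \citet[Theorem~3.2]{Liao26} prove a deterministic stability bound for a similar estimator. That bound is local: it requires the perturbation to be smaller than the least singular value of the true system.

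\paragraph{Relation to the original analysis of Blind-IGT.}
The model, the estimator, the identifiability criterion and the rate all belong to \citet{VAS}, whose proof is the only earlier one we know of. We keep their division into a deterministic and a probabilistic part, their bound $2L$ on feature differences, and their use of a Lipschitz bound for the logarithm. They also bound the empirical residual at the true parameter, as \citet{Liao25} do, in order to build confidence sets. We dispense with Weyl's inequality, with least squares perturbation theory \citep[Theorem~20.1]{Higham}, and with the local analysis of the normalization.

\textbf{Classical Ingredients.} Comparing an empirical objective with its population version is the usual consistency argument for M-estimators \citep[Section~5.2]{vdV}. The inequality $\|ru-v\|\ge\frac12(1+r)\|u-v\|$ for Euclidean unit vectors is due to \citet{DW}, and the symmetry proof we use appears in \citet{TK}. Bounding a vector sample mean by a variance calculation and the inequality of \citet{McD} is also standard; see \citet[Chapter~4]{STC}, and \citet{Wag} for empirical frequencies. What we add is the observation that the first two ingredients produce the same factor $1+r$, together with its use for NLS.

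\section{Preliminaries: The Equilibrium Equations}

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_{op}\le\|\cdot\|_F$ are the operator and Frobenius norms, and $e_i$ is the $i$th standard basis vector.

Consider a zero-sum game with action sets $\A=\{1,\dots,m\}$ and $\B=\{1,\dots,n\}$ and payoff matrix $Q\in\R^{m\times n}$. Its QRE at temperature $\tau^*>0$ is the pair of probability vectors satisfying
\[
\mu^*(a)\propto\exp\big(Q(a,\cdot)\nu^*/\tau^*\big),\qquad
\nu^*(b)\propto\exp\big(-Q(\cdot,b)^\top\mu^*/\tau^*\big).
\]
A positive probability vector is determined by the ratios of its entries to its first entry. These equations are therefore equivalent to
\begin{equation}\label{eq:logodds}
\big(Q(a,\cdot)-Q(1,\cdot)\big)\nu^*=\tau^*\log\frac{\mu^*(a)}{\mu^*(1)},\qquad
\big(Q(\cdot,1)-Q(\cdot,b)\big)^\top\mu^*=\tau^*\log\frac{\nu^*(b)}{\nu^*(1)}
\end{equation}
for $2\le a\le m$ and $2\le b\le n$.

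\section{Blind-IGT in Matrix Games}

We recall the model and the estimator of \citet{VAS}, state the guarantee, and compare it with theirs.

\subsection{Problem Formulation}

\begin{assumption}[Linear Payoffs]\label{as:linear}
The payoffs are $Q(a,b)=\langle\phi(a,b),\theta^*\rangle$, where the vectors $\phi(a,b)\in\R^d$ are known and have norm at most $L$.
\end{assumption}

For strategies $\mu,\nu$, let $X(\mu,\nu)\in\R^{(m+n-2)\times d}$ have the rows
\[
\sum_{b'\in\B}\nu(b')\big(\phi(a,b')-\phi(1,b')\big)^\top\quad(a\ge2),\qquad
\sum_{a'\in\A}\mu(a')\big(\phi(a',1)-\phi(a',b)\big)^\top\quad(b\ge2).
\]
When $\mu,\nu$ are positive, let $y(\mu,\nu)$ have the corresponding entries $\log(\mu(a)/\mu(1))$ and $\log(\nu(b)/\nu(1))$. With $X^*=X(\mu^*,\nu^*)$ and $y^*=y(\mu^*,\nu^*)$, the equations \eqref{eq:logodds} read
\begin{equation}\label{eq:system}
X^*\theta^*=\tau^*y^* .
\end{equation}

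\subsection{Identifiability Conditions}

Equation \eqref{eq:system} involves only the ratio $\theta^*/\tau^*$, so a scale has to be fixed.

\begin{assumption}[Normalization]\label{as:norm}
$\|\theta^*\|=1$.
\end{assumption}

The parameters are \emph{identifiable} if $(\theta^*,\tau^*)$ is the only solution of $X^*\theta=\tau y^*$ with $\|\theta\|=1$ and $\tau>0$.

\begin{theorem}[Identifiability; Theorem 4.4 of \citealp{VAS}]\label{thm:id}
Under Assumptions~\ref{as:linear} and~\ref{as:norm}, the parameters are identifiable if and only if $\operatorname{rank}X^*=d$. In that case $y^*\ne0$.
\end{theorem}

\begin{proof}[Proof Sketch (Appendix~\ref{app:id})]
Full rank determines $\theta^*/\tau^*$, whose length is $1/\tau^*$. A nonzero kernel vector produces a second solution with a lower temperature.
\end{proof}

The original statement lists $y^*\ne0$ as a second condition. Since it follows from the first, we assume only the rank condition below.

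\subsection{Estimation via Normalized Least Squares}

Let $(a^k,b^k)$, $k=1,\dots,N$, be i.i.d.\ draws from the QRE, and let $\hat\mu,\hat\nu$ be the empirical frequencies. Put $\hat X=X(\hat\mu,\hat\nu)$ and $\hat y=y(\hat\mu,\hat\nu)$. The NLS estimator is
\begin{equation}\label{eq:nls}
\hat\theta_{LS}=\operatorname*{arg\,min}_{v\in\R^d}\|\hat Xv-\hat y\|,\qquad
\hat\tau=\frac1{\|\hat\theta_{LS}\|},\qquad
\hat\theta=\hat\tau\,\hat\theta_{LS}.
\end{equation}
We call it \emph{well defined} if $\hat\mu,\hat\nu$ are positive, $\hat X$ has rank $d$, and $\hat\theta_{LS}\neq0$. Then $\hat\theta_{LS}=(\hat X^\top\hat X)^{-1}\hat X^\top\hat y$, which is the formula in Algorithm~1 of \citet{VAS}.

\subsection{Theoretical Guarantees}

\begin{assumption}[Soft-Min Gap]\label{as:gap}
Every entry of $\mu^*$ and $\nu^*$ is at least $\xi>0$.
\end{assumption}

\begin{theorem}[Finite Sample Bounds]\label{thm:main}
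Let Assumptions~\ref{as:linear}, \ref{as:norm} and~\ref{as:gap} hold, and let $X^*$ have rank $d$. Put $\sigma=\sigma_{\min}(X^*)$ and $K=4(L+2\tau^*/\xi)/\sigma$. Let $\delta\in(0,1)$ and
\begin{equation}\label{eq:N}
N\ge\max\big\{4/\xi^2,\ 9K^2(m+n)\big\}\log(9/\delta).
\end{equation}
Then, with probability at least $1-\delta$, NLS is well defined and
\[
\|\hat\theta-\theta^*\|\le2K\sqrt{\frac{(m+n)\log(9/\delta)}{N}},\qquad
|\hat\tau-\tau^*|\le3\tau^*K\sqrt{\frac{(m+n)\log(9/\delta)}{N}}.
\]
\end{theorem}

\begin{proof}[Proof Sketch (Appendix~\ref{app:main})]
Each of $\hat X,\hat\mu,\hat\nu$ is a mean of bounded i.i.d.\ vectors, which bounds the noise in the system (Lemma~\ref{lem:mean}). Inequality \eqref{eq:idea} converts this into all the conclusions (Lemma~\ref{lem:stability}).
\end{proof}

If $\delta\le1/2$, then $\log(9/\delta)\le5\log(1/\delta)$. The bounds then take the form displayed in Theorem~4.6 of \citet{VAS},
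\begin{equation}\label{eq:display}
\|\hat\theta-\theta^*\|\le C_\theta\sqrt{\frac{(m+n)\log(1/\delta)}{N}},\qquad
|\hat\tau-\tau^*|\le C_\tau\sqrt{\frac{(m+n)\log(1/\delta)}{N}},
\end{equation}
where $C_\theta=2\sqrt5K$ and $C_\tau=3\sqrt5\,\tau^*K$ depend only on $(L,\xi,\tau^*,\sigma)$.

\begin{remark}[The Range of $\delta$]\label{rem:delta}
With larger constants, \eqref{eq:display} follows in the same way on any range $\delta\le\delta_0<1$. The original display is stated for all $\delta\in(0,1)$. Its right sides vanish as $\delta\to1$, and in that limit it is false for constants independent of $\delta$ (Appendix~\ref{app:delta}). The explicit bounds derived in the original proof do not have this defect, and we now recover them for every $\delta$.
\end{remark}

\subsection{Comparison with the Original Constants}

The precise sample size condition and constants of the original theorem are given in Appendix~D.3 of \citet{VAS}. They can be written in terms of
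\[
\epsilon_\mu=\sqrt{\frac{2\log(2^{m+1}/\delta)}N},\qquad
\epsilon_\nu=\sqrt{\frac{2\log(2^{n+1}/\delta)}N},
\]
\[
\eta_0=\frac{4\sqrt{m+n}}{\sigma}\Big(L+\frac{\sqrt2\,\tau^*}{\xi}\Big)(\epsilon_\mu+\epsilon_\nu),
\]
where $\eta_0$ is $\tau^*C_{LS}\epsilon_N$ in their notation. That proof requires $\epsilon_\mu,\epsilon_\nu<\xi/2$ and $\eta_0<1/2$. It concludes that $\|\hat\theta-\theta^*\|\le4\eta_0$ and $|\hat\tau-\tau^*|\le2\tau^*\eta_0$.

\begin{proposition}[Recovery of the Original Guarantee]\label{prop:compare}
Let $\delta\in(0,1)$. If $\epsilon_\mu,\epsilon_\nu<\xi/2$ and $\eta_0<1/2$, then \eqref{eq:N} holds. Moreover, the two bounds in Theorem~\ref{thm:main} are at most $4\eta_0$ and $2\tau^*\eta_0$, respectively.
\end{proposition}

\begin{proof}[Proof Sketch (Appendix~\ref{app:compare})]
Compare $\log(9/\delta)$ with $2\log(4/\delta)$.
\end{proof}

The quantity $\eta_0$ is of order $K\sqrt{(m+n)(m+n+\log(1/\delta))/N}$. This is consistent with \eqref{eq:display}, because $m,n\le1/\xi$ lets the constants absorb a factor $\sqrt{m+n}$. Theorem~\ref{thm:main} removes that factor.

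\section{Conclusion}

The finite sample guarantee for Blind-IGT rests on two facts: the empirical matrix and strategies are sample means, and a least squares solution fits the data no worse than the truth. Written in polar coordinates, the second fact controls the reward direction, the temperature and the rank of the empirical system together.

\newpage
\appendix

\section{Background}

The proof of Theorem~\ref{thm:main} uses one external result.

\begin{externaltheorem}[Bounded Differences; \citealp{McD}]\label{thm:mcd}
Let $f$ be a real function of $N$ independent random variables, and suppose that changing any one variable changes $f$ by at most $c$. Then, for $p\in(0,1)$, with probability at least $1-p$,
\[
f\le\E f+c\sqrt{N\log(1/p)/2}.
\]
\end{externaltheorem}

\section{Proofs for Matrix Games}

\subsection{Proof of Theorem~\ref{thm:id} (Identifiability)}\label{app:id}

\begin{proof}
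If $X^*$ has rank $d$, then $\tau^*y^*=X^*\theta^*\ne0$, and every solution satisfies $\theta/\tau=\theta^*/\tau^*$. Taking norms gives $\tau=\tau^*$, hence $\theta=\theta^*$. Otherwise, choose $0\ne v\in\ker X^*$ with $\langle v,\theta^*\rangle\ge0$. Then $\lambda=\|\theta^*+v\|>1$, and $((\theta^*+v)/\lambda,\ \tau^*/\lambda)$ is a second solution.
\end{proof}

\subsection{Supporting Lemmas}\label{app:lemmas}

\begin{lemma}[Global Stability of NLS]\label{lem:stability}
Suppose that $X^*\theta^*=\tau^*y^*$ with $\|\theta^*\|=1$ and $\tau^*>0$, and that $\|X^*v\|\ge\sigma\|v\|$ for all $v\in\R^d$, where $\sigma>0$. Let $\hat X,\hat y$ be any matrix and vector with
\[
\|\hat X-X^*\|_{op}+2\tau^*\|\hat y-y^*\|\le\sigma\eta .
\]
Then the pair $(\hat\theta,\hat\tau)$ obtained in \eqref{eq:nls} from any nonzero minimizer satisfies
\[
\|\hat\theta-\theta^*\|\le2\eta,\qquad|\hat\tau-\tau^*|\le\eta\,(\hat\tau+\tau^*).
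\]
If $\eta<1$, then $\hat X$ has rank $d$ and the minimizer is nonzero.
\end{lemma}

\begin{proof}
Put $\alpha=\|\hat X-X^*\|_{op}$ and $\beta=\tau^*\|\hat y-y^*\|$. Write an arbitrary minimizer as $r\theta/\tau^*$, with $r\ge0$ and $\|\theta\|=1$. Then
\begin{align*}
\sigma\|r\theta-\theta^*\|\le\|X^*r\theta-\tau^*y^*\|
&\le\|\hat Xr\theta-\tau^*\hat y\|+r\alpha+\beta\\
&\le\|\hat X\theta^*-\tau^*\hat y\|+r\alpha+\beta&&\text{(minimality)}\\
&\le(1+r)\alpha+2\beta&&(X^*\theta^*=\tau^*y^*).
\end{align*}
Hence $\|r\theta-\theta^*\|\le(1+r)\eta$, which is \eqref{eq:idea}.

Since $\theta$ and $\theta^*$ are unit vectors, $r\theta-\theta^*$ and $\theta-r\theta^*$ have the same length, and this length is at least $|r-1|$. Their sum is $(1+r)(\theta-\theta^*)$. Therefore
\[
\|\theta-\theta^*\|\le2\eta,\qquad|r-1|\le(1+r)\eta .
\]
For $r>0$ we have $\hat\theta=\theta$ and $\hat\tau=\tau^*/r$, so these are the two claimed bounds.

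If $\eta<1$, the last inequality gives $0<r\le(1+\eta)/(1-\eta)$. The set of minimizers is thus bounded and excludes $0$. It is a translate of $\ker\hat X$, so $\ker\hat X=\{0\}$.
\end{proof}

\begin{lemma}[Sample Means]\label{lem:mean}
Let $\bar Z$ be the mean of $N$ independent copies of a random vector $Z$ with values in a Euclidean set of diameter at most $D$. For $p\in(0,1)$, with probability at least $1-p$,
\[
\|\bar Z-\E Z\|\le D\sqrt{\log(e/p)/N}.
\]
\end{lemma}

\begin{proof}
Let $f=\|\bar Z-\E Z\|$, and let $Z'$ be an independent copy of $Z$. Then $\E f^2=\E\|Z-Z'\|^2/(2N)\le D^2/(2N)$. Changing one sample changes $f$ by at most $D/N$. By Theorem~\ref{thm:mcd}, with probability at least $1-p$,
\[
f\le\frac{D}{\sqrt{2N}}\Big(1+\sqrt{\log(1/p)}\Big)\le D\sqrt{\frac{1+\log(1/p)}N}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Finite Sample Bounds)}\label{app:main}

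\begin{proof}
Put $\epsilon=\sqrt{\log(9/\delta)/N}$ and $\eta=K\sqrt{m+n}\,\epsilon$. Condition \eqref{eq:N} says exactly that $\epsilon\le\xi/2$ and $\eta\le1/3$.

\textbf{The noise.} The map $(\mu,\nu)\mapsto X(\mu,\nu)$ is linear. So $\hat X,\hat\mu,\hat\nu$ are the sample means of $X(e_{a^k},e_{b^k})$, $e_{a^k}$, $e_{b^k}$, and their expectations are $X^*,\mu^*,\nu^*$. Each row of $X(e_a,e_b)$ is a difference of two features, so $\|X(e_a,e_b)\|_F\le2L\sqrt{m+n}$. Apply Lemma~\ref{lem:mean} to the three means with $p=\delta/3$. As $3e<9$, with probability at least $1-\delta$,
\[
\|\hat X-X^*\|_F\le4L\sqrt{m+n}\,\epsilon,\qquad
\|\hat\mu-\mu^*\|\le\sqrt2\,\epsilon,\qquad
\|\hat\nu-\nu^*\|\le\sqrt2\,\epsilon .
\]
On this event, the relative errors $x_a=\hat\mu(a)/\mu^*(a)-1$ satisfy $\|x\|\le\sqrt2\,\epsilon/\xi<3/4$. In particular, $\hat\mu$ is positive. Concavity of the logarithm and $\log4<3/2$ give $|\log(1+t)|\le2|t|$ for $t\ge-3/4$. The entry of $\hat y-y^*$ belonging to action $a$ therefore has absolute value
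\[
|\log(1+x_a)-\log(1+x_1)|\le2\big(|x_a|+|x_1|\big)\le2\sqrt2\,\|x\|\le4\epsilon/\xi .
\]
The same holds for $\hat\nu$. Hence
\[
\|\hat X-X^*\|_{op}+2\tau^*\|\hat y-y^*\|\le4\,(L+2\tau^*/\xi)\sqrt{m+n}\,\epsilon=\sigma\eta .
\]

\textbf{The errors.} By Lemma~\ref{lem:stability}, NLS is well defined, $\|\hat\theta-\theta^*\|\le2\eta$, and $|\hat\tau-\tau^*|\le\eta(\hat\tau+\tau^*)$. As $\eta\le1/3$, the last inequality gives $\hat\tau\le2\tau^*$, and then $|\hat\tau-\tau^*|\le3\tau^*\eta$.
\end{proof}

\section{Proofs for the Comparison}

This appendix relates Theorem~\ref{thm:main} to the original statement. It plays no part in the proof of that theorem.

\subsection{Proof of Proposition~\ref{prop:compare} (Recovery of the Original Guarantee)}\label{app:compare}

\begin{proof}
Keep $\epsilon$ and $\eta$ as in Appendix~\ref{app:main}. Since $9^5<4^8$, we have $\log(9/\delta)\le\frac85\log(4/\delta)$. Both $\epsilon_\mu^2$ and $\epsilon_\nu^2$ are at least $2\log(4/\delta)/N$. Thus
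\[
\epsilon\le\frac2{\sqrt5}\min\{\epsilon_\mu,\epsilon_\nu\}\le\frac{\epsilon_\mu+\epsilon_\nu}{\sqrt5}.
\]
Also $L+2\tau^*/\xi\le\sqrt2\,(L+\sqrt2\,\tau^*/\xi)$, so $\eta\le\sqrt{2/5}\,\eta_0\le\frac23\eta_0$. The hypotheses now give $\epsilon<\xi/2$ and $\eta<1/3$, so \eqref{eq:N} holds. Finally, $2\eta\le4\eta_0$ and $3\tau^*\eta\le2\tau^*\eta_0$.
\end{proof}

\subsection{The Example for Remark~\ref{rem:delta}}\label{app:delta}

Take $m=4$, $n=2$, $d=3$, $\tau^*=1$ and any unit vector $\theta^*$. Let $\phi(1,b)=0$ and $\phi(a,b)=e_{a-1}$ for $a\ge2$. Then $X(\mu,\nu)$ is always the $3\times3$ identity with a zero row appended, so all the assumptions hold, and
\[
\hat\theta_{LS}=\big(\log(\hat\mu(a)/\hat\mu(1))\big)_{a=2}^4 .
\]
The log-ratio map is a diffeomorphism from the open simplex onto $\R^3$. By the central limit theorem and the delta method, $\sqrt N(\hat\theta_{LS}-\theta^*)$ converges in law to a nondegenerate Gaussian vector $G\in\R^3$.

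Suppose that, with fixed $C_\theta$ and $C_\tau$, the bounds \eqref{eq:display} held with probability at least $1-\delta$ for every $\delta\in(0,1)$ and all sufficiently large $N$. Since $\hat\theta_{LS}=\hat\theta/\hat\tau$, for large $N$ they imply $\sqrt N\|\hat\theta_{LS}-\theta^*\|\le C\sqrt{\log(1/\delta)}$, where $C=2\sqrt6\,(C_\theta+C_\tau)$. Letting $N\to\infty$ and using that $G$ has a bounded density, we get
\[
1-\delta\le\mathbb P\Big(\|G\|\le C\sqrt{\log(1/\delta)}\Big)=\mathcal O\big((\log(1/\delta))^{3/2}\big).
\]
This is impossible as $\delta\to1$, because $\log(1/\delta)\sim1-\delta$.

\end{document}
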